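# Tuning Large Markowitz Portfolios by Their Risk: A Threshold at Sharpe Ratio One and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MAXSER portfolio of Ao, Li and Zheng is tuned by a cross-validation that matches out-of-sample risk to the risk target and never scores returns. We ask when such a rule produces a high Sharpe ratio. We assume $T$ i.i.d. normal return vectors and a number of assets that is proportional to, and smaller than, the size of a training set. If the maximum Sharpe ratio per period is at most one, the rule asymptotically attains the optimal return and the target risk whenever any tuning does, for every covariance matrix and every norm constraint. Above one this is false: the rule can meet the risk target while earning only the reciprocal of the maximum Sharpe ratio. Below one, its Sharpe ratio loss is at most of the order of $T^{-1/2}$ plus the square root of the best squared error on the solution path. The square root cannot be removed. For sparse optimal portfolios with comparable weights, among weakly correlated assets of equal variance, we find the loss with its exact constant. In that setting almost all of the gross exposure goes to assets whose optimal weight is zero.

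**Keywords:** Markowitz optimization; MAXSER; Cross-validation; LASSO; Oracle inequality; Sharpe ratio

## 1 INTRODUCTION

### 1.1 Choosing a Portfolio by Its Risk

Let excess returns have mean $\mu$ and covariance matrix $\Sigma$, and let $\theta=\mu'\Sigma^{-1}\mu$ be the squared maximum Sharpe ratio. Building on Britten-Jones (1999), Ao, Li and Zheng (2017, henceforth ALZ) observe that the efficient portfolio with unit risk is the coefficient vector in a regression of the constant
$$r_c=(1+\theta)/\sqrt\theta$$
on the returns. Their MAXSER method estimates $r_c$ and runs this regression under a constraint $\|w\|_1\le\lambda$.

The way they choose $\lambda$ is unusual. In each cross-validation fold they pick the level at which the validation risk is closest to the target, and they average these levels. Their Figure 4 shows, in a simulation, that the portfolio with the right risk has nearly the highest Sharpe ratio on the solution path. **Why should the right risk identify an efficient portfolio, and what does this way of tuning cost?**

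### 1.2 Challenges

The theorems of ALZ require a fixed $\lambda$ that bounds the $\ell_1$-norm of the optimal portfolio, so they do not cover the selected level. Indeed, we show that the selected level can diverge under their assumptions.

The usual analysis of cross-validation does not apply either. It compares the validation loss of the selected fit with that of the best fit. Here the criterion is not a loss, since every nonzero portfolio has a multiple with the right risk. Moreover, risk need not be monotone along the path, and the final portfolio is refitted on a different sample at an averaged level.

### 1.3 Existing Results

Cross-validation by prediction error is studied for the LASSO by Homrighausen and McDonald (2017) and Chetverikov et al. (2021). Uematsu and Tanaka (2026) use the regression of a constant on returns to screen assets, and they also tune by prediction error. We know of no guarantee or lower bound for tuning by risk.

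The closest technical work concerns ordinary regression. Chatterjee (2014) describes the error of constrained least squares through localized Gaussian suprema, and our Lemma 5 adapts his idea. Bellec (2018) shows how a small penalty lets noise into the LASSO, and the lower bound in (A.11) is an instance of his noise barrier. Our Lemma 2 is a leave-one-out argument in the spirit of El Karoui et al. (2013), applied after a rotation of the sample of the kind used in classical multivariate analysis.

### 1.4 Our Contributions

We analyze the full procedure, including the estimated response, the averaging and the refit. Returns are i.i.d. normal, and the number of assets $N$ is proportional to and smaller than the training size.

(i) If $\theta\le1$, tuning by risk is consistent whenever some point on the path is. This needs no sparsity and no structure on $\Sigma$, and it holds for any norm constraint. If $\theta<1$, a square-root oracle inequality holds (Theorem 1).

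(ii) The threshold is sharp. For every $\theta>1$ there are markets in which the path contains a consistent portfolio, yet the Sharpe ratio of the selected one tends to $1/\sqrt\theta$ (Theorem 2).

(iii) The square root is sharp. Let $\theta<1$, let the assets be weakly correlated with equal variances, and let the optimal portfolio have $k\le T^\beta$ nonzero weights of comparable size, with $\beta<1$. We determine the asymptotic loss exactly, and its order is $\sqrt{k\log T/T}$ (Theorem 3). Rescaling another point of the same path gives a loss of order at most $k\log T/T$ (Proposition 3).

## 2 Tuning MAXSER by Risk

### 2.1 The Procedure

We set the risk target to one, so the optimal portfolio is $w^*=\Sigma^{-1}\mu/\sqrt\theta$. For a portfolio $w$, define
$$s(w)=\|w\|_\Sigma=\sqrt{w'\Sigma w},\qquad a(w)=\frac{\mu'w}{\sqrt\theta},\qquad L(w)=1-\frac{a(w)}{s(w)}.$$
These are its risk, its expected return relative to that of $w^*$, and the fraction of the maximum Sharpe ratio that it loses. They satisfy
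$$\|w-w^*\|_\Sigma^2=(s^2-1)+2(1-a)=(s-1)^2+2sL. \tag{2.1}$$
We call an estimator *consistent* if this quantity tends to zero in probability. This is equivalent to the two goals of ALZ, namely $a\to1$ and $s\to1$.

Let $f$ be a norm on $\mathbb R^N$; MAXSER uses $f=\|\cdot\|_1$. Given returns $R_1,\dots,R_T$ and a response $\hat r$, the solution path is
$$\hat w_\lambda=\arg\min_w\sum_{t=1}^T(\hat r-w'R_t)^2\quad\text{subject to}\quad f(w)\le\lambda. \tag{2.2}$$
Split the sample, independently of the returns, into $K$ folds whose sizes are equal up to rounding. Let $\hat w^{(i)}_\lambda$ be the path computed without fold $i$, and let $\hat s_i(w)$ be the sample standard deviation of $w'R_t$ on fold $i$. The procedure in Section 2.5.1 of ALZ is
$$\lambda(i)\in\arg\min_\lambda\big|\hat s_i(\hat w^{(i)}_\lambda)-1\big|,\qquad \hat\lambda=\frac1K\sum_{i=1}^K\lambda(i),\qquad \hat w=\hat w_{\hat\lambda}. \tag{2.3}$$
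Here $\lambda$ runs from zero to the norm of the training least squares solution. Unless stated otherwise, our results hold for every choice among the minimizers.

**Assumption:**

**A1** The $R_t$ are i.i.d. $N(\mu,\Sigma)$, $\Sigma$ is positive definite, and $\theta>0$ does not depend on $T$;

**A2** $K\ge2$ is fixed and $N/T\to\rho\in(0,1-1/K)$;

**A3** $\hat r=r_c+O_p(T^{-1/2})$.

**Remark 1.** *Apart from A1, $\mu$, $\Sigma$ and $f$ may vary arbitrarily with $T$. The response of ALZ satisfies A3, because it uses the unbiased estimator of $\theta$ of Kan and Zhou (2007), whose variance is $O(1/T)$ (ALZ, Appendix C).*

### 2.2 What the Risk Reveals about the Sharpe Ratio

With $z\sim N(0,\Sigma/T)$, define
$$d(\lambda)=\min_{f(w)\le\lambda}\|w-w^*\|_\Sigma,\qquad W(\lambda)=E\max_{f(w)\le\lambda,\ s(w)\le1}z'w,$$
$$\delta_T=T^{-1/2}+\min_{\lambda\ge0}\{d(\lambda)+W(\lambda)\}. \tag{2.4}$$
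The following auxiliary bounds relate $\delta_T$ to familiar quantities.

**Proposition 1.** *Assume A1–A3.*

*(i) If $f=\|\cdot\|_1$ and $\max_j\Sigma_{jj}\le v^2$, then $\delta_T\le T^{-1/2}+v\|w^*\|_1\sqrt{2\log(2N)/T}$.*

*(ii) If $\min_\lambda\|\hat w_\lambda-w^*\|_\Sigma=O_p(\epsilon_T)$ for a deterministic sequence $\epsilon_T$, then $\delta_T=O(\epsilon_T+T^{-1/2})$.*

In particular, $\delta_T\to0$ whenever some tuning rule is consistent, even one that knows $\mu$ and $\Sigma$.

**Proposition 2.** *Assume A1–A3 and $\delta_T\to0$. Let $\lambda$ be any data-dependent level with $s(\hat w_\lambda)=1+O_p(\delta_T)$. Then $L=L(\hat w_\lambda)$ satisfies*
$$L\,(1-\theta+\theta L)\le O_p(\delta_T). \tag{2.5}$$

For $\theta\le1$, (2.5) forces $L\to0$. For $\theta>1$, it guarantees only a Sharpe ratio of $1/\sqrt\theta-o_p(1)$. Behind this is a symmetry: $r_c$ is unchanged when $\theta$ is replaced by $1/\theta$. The regression therefore also has unit risk on a sub-pool of assets whose maximum Sharpe ratio is $1/\sqrt\theta$. Such a sub-pool can be inefficient only if $\theta>1$.

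### 2.3 Main Result I: The Threshold at Sharpe Ratio One

**Theorem 1.** *Assume A1–A3 and $\delta_T\to0$. The portfolio $\hat w$ in (2.3) satisfies*
$$\|\hat w-w^*\|_\Sigma^2=\begin{cases}O_p(\delta_T),&\theta<1,\\ O_p(\sqrt{\delta_T}),&\theta=1.\end{cases}$$
*In particular, if $\theta<1$ and $\min_\lambda\|\hat w_\lambda-w^*\|^2_\Sigma=O_p(\epsilon_T^2)$ with $\epsilon_T\to0$, then*
$$L(\hat w)=O_p(\epsilon_T+T^{-1/2}). \tag{2.6}$$

**Remark 2.** *Suppose that $\theta<1$, $f=\|\cdot\|_1$, and the variances and $\|w^*\|_1$ are bounded. Then the squared error is $O_p(\sqrt{\log N/T})$, which is the rate ALZ obtain when a valid $\lambda$ is known. For monthly data, $\theta<1$ means an annualized maximum Sharpe ratio below $\sqrt{12}\approx3.46$. The calibration of ALZ has 1.882.*

**Theorem 2.** *Let $\theta>1$ and $f=\|\cdot\|_1$, and assume A2 and A3.*

*(i) There are markets of uncorrelated assets, satisfying A1, in which a deterministic sequence of levels is consistent, but for every choice of minimizers in (2.3),*
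$$s(\hat w)\xrightarrow{P}1\qquad\text{and}\qquad \mu'\hat w/s(\hat w)\xrightarrow{P}1/\sqrt\theta.$$

*(ii) Suppose that the smallest minimizers are used. For every $a_0\in(1/\theta,1)$ there are markets satisfying A1, with bounded variances and bounded $\|w^*\|_1$, in which $s(\hat w)\xrightarrow{P}1$ and $L(\hat w)\xrightarrow{P}1-a_0$.*

### 2.4 Main Result II: The Exact Cost of Tuning by Risk

We now turn to a setting that is favorable to the LASSO. Let $\mathcal S$ be the support of $w^*$, and put $k=|\mathcal S|$ and $\ell=\|w^*\|_1$.

**Assumption:** For some constants $\kappa\ge1$ and $\beta<1$,

**B1** $f=\|\cdot\|_1$ and $\theta<1$;

**B2** $\Sigma_{jj}=1$ and $\sum_l|\Sigma_{jl}|\le\kappa$ for all $j$, and the eigenvalues of $\Sigma$ are at least $1/\kappa$;

**B3** $k\le T^\beta$ and $\ell\ge\sqrt k/\kappa$.

The last condition holds when $k$ is bounded or the nonzero weights have comparable sizes. We write $U\simeq V$ when $U/V\xrightarrow{P}1$.

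**Theorem 3.** *Under A1–A3 and B1–B3,*
$$L(\hat w)\simeq L_T:=\ell\sqrt{\frac{\log(T/\ell^2)}{\theta(1+\theta)\,T}},\qquad s(\hat w)=1+o_p(L_T), \tag{2.7}$$
*and*
$$\|\hat w\|_1\simeq\hat\lambda\simeq\frac{\ell\,\log(T/\ell^2)}{1+\theta},\qquad \sum_{j\in\mathcal S}|\hat w_j|\simeq\ell. \tag{2.8}$$

By (2.8), the share of gross exposure placed in the assets of the optimal portfolio tends to zero.

The mechanism can be read from (2.1), which says that $s^2-1=\|w-w^*\|_\Sigma^2-2(1-a)$. Shrinking the useful positions lowers the variance at first order, while estimation noise raises it only at second order. To reach the target, the rule loosens the constraint until useless positions supply the missing risk. Rescaling supplies that risk without any loss of Sharpe ratio, as standard LASSO bounds confirm.

**Proposition 3.** *Assume A1–A3 and B1–B3. Let $\tilde w$ minimize*
$$\frac1{2T}\sum_{t=1}^T(1-w'R_t)^2+3\sqrt{\frac{\log N}{T}}\,\|w\|_1,$$
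*and let $\check w$ be $\tilde w$ divided by the sample standard deviation of $\tilde w'R_t$. Then $\|\hat r\tilde w-w^*\|^2_\Sigma$ and $L(\check w)$ are $O_p(k\log N/T)$, and $s(\check w)=1+O_p(T^{-1/2}+k\log N/T)$.*

**Remark 3.** *The portfolio $\hat r\tilde w$ lies on the path (2.2), so (2.6) applies with $\epsilon_T=\sqrt{k\log N/T}$. This is also the order of $L_T$. Hence (2.6) is attained at every sparsity level allowed by B3.*

## 3 CONCLUSION

Under A1–A3, the risk target is a reliable guide to efficiency in all markets with a consistent tuning exactly when the maximum Sharpe ratio per period is at most one. In the sparse markets of Section 2.4, it nevertheless gives a loss of order $\sqrt{k\log T/T}$, where selecting first and scaling afterwards gives $O_p(k\log T/T)$.

Our results are asymptotic and do not measure this gap at the sample sizes used by ALZ. We have not treated heavy tails, or their second scenario, in which the regressors are estimated factor residuals.

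## Appendix A Preliminaries

**Conventions.** The letters $c$ and $C$ denote positive constants that do not depend on $T$. Inequalities between random quantities that involve them hold with probability tending to one. All stochastic order symbols are uniform over the portfolios under discussion. We work with a sample of size $n$, which is either the full sample or a training set. Lemmas 1–4 hold, with the same proofs, when $\theta$ varies in a compact subset of $(0,\infty)$.

We use four standard facts. Let $G$ be an $n\times q$ standard Gaussian matrix and $z\sim N(0,I_q)$.

- **(G1)** With probability at least $1-2e^{-x^2/2}$, $|\|Gv\|_2-\sqrt n|\le\sqrt q+x$ for all unit vectors $v$ (Davidson and Szarek (2001)).
- **(G2)** For bounded $\mathcal V\subset\mathbb R^q$, $E\sup_{v\in\mathcal V}|\|Gv\|_2-\sqrt n\|v\|_2|\le C\,E\sup_{v\in\mathcal V}|z'v|$ (Vershynin (2018), Theorem 9.1.1).
- **(G3)** Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Vershynin (2018), Theorem 7.2.11).
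- **(G4)** If $Y\sim N(0,\Sigma)$ and $F$ is locally Lipschitz, then $\operatorname{Var}F(Y)\le E[\nabla F(Y)'\Sigma\nabla F(Y)]$. This is the Gaussian Poincaré inequality (Boucheron et al. (2013)).

### A.1 A Canonical Form

Let $X$ be the $n\times N$ return matrix divided by $\sqrt n$. Put $m=\Sigma w^*=\mu/\sqrt\theta$, so that $a(w)=m'w$. Put $u=Xw^*$ and $b=\|u\|_2$. The matrix $Z=X-um'$ is independent of $u$, has i.i.d. $N(0,(\Sigma-mm')/n)$ rows, and satisfies $Zw^*=0$.

Define the reference response $r^\circ=\sqrt n\,b^2/(\mathbf 1'u)$, and let $y=r^\circ\mathbf 1/\sqrt n$ and $\nu=\|y-u\|_2$. Then $y-u$ is orthogonal to $u$. Up to errors of order $O_p(T^{-1/2})$,
$$r^\circ=r_c,\qquad b^2=1+\theta,\qquad \nu^2=(1+\theta)/\theta .$$
Rotate $\mathbb R^n$, in a way that depends only on $u$, so that $u$ and $y-u$ lie along the first two coordinate axes. Let $g_1'$ and $g_2'$ be the first two rows of the rotated $Z$, and let $H$ consist of its rows $2,\dots,n$. With $\Delta=w-w^*$,
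$$\tfrac12\|y-Xw\|_2^2=\tfrac12\nu^2-\xi'\Delta+\tfrac12\Delta'Q\Delta, \tag{A.1}$$
where
$$\xi=\nu g_2,\qquad Q=X'X=(bm+g_1)(bm+g_1)'+H'H.$$
Note that $g_1'w^*=\xi'w^*=0$ and $Hw^*=0$. A superscript 0 refers to the same problem with $g_1$ replaced by zero. Thus $Q^0=b^2mm'+H'H$.

Since $Q$ dominates the centered sample covariance matrix, (G1) and A2 give
$$c\Sigma\preceq Q,\,Q^0\preceq C\Sigma,\qquad g_1'\Sigma^{-1}g_1\le C,\qquad c\le\xi'\Sigma^{-1}\xi\le C. \tag{A.2}$$
Let $w_\lambda$ be the path with response $r^\circ$. Projection onto a convex set is nonexpansive, so
$$\sup_\lambda\|\hat w_\lambda-w_\lambda\|_\Sigma\le C|\hat r-r^\circ|=O_p(T^{-1/2}). \tag{A.3}$$
From now on, "the path" means $w_\lambda$. On a training set it is independent of the validation fold.

The path consists of the minimizers $w(\gamma)$ of $\frac12\|y-Xw\|_2^2+\gamma f(w)$ for $\gamma\ge0$, and $f(w(\gamma))$ is continuous and nonincreasing. At $w=w(\gamma)$, the score $p=X'(y-Xw)=\xi-Q\Delta$ belongs to $\gamma\,\partial f(w)$. Hence
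$$p'w=\gamma f(w),\qquad |p'x|\le\gamma f(x)\ \text{ for all }x,\qquad p'w^*=b^2(1-a)-b\,g_1'w. \tag{A.4}$$
Since $\|Xw\|_2\le\|y\|_2$, we also have $s(w)\le C$ and $|p'x|\le C\|x\|_\Sigma$. The same statements hold for $w^0(\gamma)$ and $p^0$, with $g_1=0$.

### A.2 Three Lemmas

**Lemma 1.** *The norm $\|Xw_\lambda\|_2$ is nondecreasing in $\lambda$, and $\sup_\gamma|g_1'w^0(\gamma)|=O_p(T^{-1/2})$. On the $i$-th training set, $\sup_\lambda|\hat s_i(w_\lambda)-s(w_\lambda)|=O_p(T^{-1/2})$.*

*Proof.* Let $\gamma_1\le\gamma_2$, with solutions $w_1,w_2$ and scores $p_1,p_2$. By (A.4),
$$w_2'Q(w_1-w_2)=w_2'(p_2-p_1)\ge(\gamma_2-\gamma_1)f(w_2)\ge0.$$
Therefore
$$\|X(w_1-w_2)\|_2^2\le\|Xw_1\|_2^2-\|Xw_2\|_2^2,$$
which proves the first claim.

Let $z$ be a centered Gaussian vector with covariance at most $\Sigma$, independent of the path. By the last display and (A.2), the increments of $z'w$ along the path are dominated by those of a Brownian motion at the bounded times $C\|Xw\|_2^2$. The path contains 0, so (G3) gives $E_z\sup|z'w|\le C$. The same argument applies to the path $w^0$, which is independent of $g_1$. This proves the second claim, and (G2), applied to the centered validation sample, proves the third. □

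**Lemma 2.** *For every $\bar w$, uniformly in $\gamma\ge0$,*
$$|1-a(w(\gamma))|+\|w(\gamma)-w^0(\gamma)\|_\Sigma\le C\{\gamma f(\bar w)+\|\bar w-w^*\|_\Sigma\}+O_p(T^{-1/2}).$$

*Proof.* By (A.4) for the problem without $g_1$,
$$b^2|m'\Delta^0|=|p^{0\prime}w^*|\le\gamma f(\bar w)+C\|\bar w-w^*\|_\Sigma.$$
Let $h=w(\gamma)-w^0(\gamma)$. Monotonicity of $\partial f$ gives $(p-p^0)'h\ge0$, that is, $h'Qh\le-h'(Q-Q^0)\Delta^0$. Since $Q-Q^0=b(mg_1'+g_1m')+g_1g_1'$, (A.2) yields
$$\|h\|_\Sigma\le C(|m'\Delta^0|+|g_1'w^0|).$$
Now use Lemma 1 and $|1-a|\le|m'\Delta^0|+\|h\|_\Sigma$. □

**Lemma 3.** *On the $i$-th training set, $s(w_{\lambda(i)})=1+O_p(T^{-1/2})$.*

*Proof.* At $\gamma=0$ we have $\Delta=Q^{-1}\xi$, so $\|\Delta\|_\Sigma\ge c$. Lemma 2 with $\bar w=w^*$ gives $a=1+o_p(1)$ there, so $s^2\ge1+c$ by (2.1).

By (G1), the seminorm $\hat s_i$ is at most $C\|\cdot\|_\Sigma$. Hence (A.3) and Lemma 1 give $\hat s_i(\hat w^{(i)}_\lambda)=s(w_\lambda)+O_p(T^{-1/2})$. The validation risk thus moves continuously from 0 to above 1. The minimum in (2.3) is therefore zero, and the claim follows. □

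## Appendix B Proofs of Propositions 1 and 2 and Theorem 1

### B.1 Proof of Proposition 1

For (i), take $\lambda=\|w^*\|_1$ and use $W(\lambda)\le\lambda E\|z\|_\infty$.

For (ii), put $\epsilon=M(\epsilon_T+T^{-1/2})$. If $M$ is large, then with probability at least $1/2$ some point $w$ of the full-sample path has $\|\Delta\|_\Sigma\le\epsilon$. Let $\lambda_1$ be the least level with $d(\lambda_1)\le\epsilon$, so that $f(w)\ge\lambda_1$. For $f(x)\le\lambda_1$ and $s(x)\le1$, (A.4) gives $p'x\le p'w$. Hence
$$\xi'x=p'x+x'Q\Delta\le\xi'\Delta-w'Q\Delta+x'Q\Delta\le C\epsilon.$$
The maximum of $g_2'x$ over these $x$ has variance at most $1/T$ by (G4). Its mean is at least $W(\lambda_1)-T^{-1/2}$, because adding an independent $N(0,mm'/T)$ vector to $g_2$ gives the law of $z$. Chebyshev's inequality now gives $W(\lambda_1)\le C\epsilon$. □

### B.2 The Two Parts of the Path

**Lemma 4.** *Let $\lambda_0$ be deterministic. Put $\delta^\circ=T^{-1/2}+W(\lambda_0)$ and $\delta=\delta^\circ+d(\lambda_0)$, and suppose that $\delta\to0$.*

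*(a) On $\mathcal A=\{w:f(w)\le2\lambda_0,\ s(w)\le C\}$,*
$$|\xi'w|+|g_1'w|=O_p(\delta^\circ),\qquad \Delta'Q\Delta=\|\Delta\|_\Sigma^2+\theta(1-a)^2+O_p(\delta^\circ). \tag{A.5}$$

*(b) At the points $w_\lambda$ with $\lambda\le2\lambda_0$,*
$$(1-a)(1-\theta a)\le1-s^2+O_p(\delta). \tag{A.6}$$

*(c) At the points $w_\lambda$ with $\lambda\ge2\lambda_0$,*
$$|1-a|+|p'w^*|=O_p(\delta). \tag{A.7}$$

*Proof.* (a) The set $\mathcal A$ lies in a bounded multiple of the set that defines $W(\lambda_0)$. The first bound therefore follows from (G3). Likewise, (G2) gives $\|Hw\|_2^2=s^2-a^2+O_p(\delta^\circ)$. Substitute these into
$$\Delta'Q\Delta=(b(a-1)+g_1'w)^2+\|Hw\|_2^2.$$

(b) By (A.4), (A.5) and (2.1),
$$0\le p'w=p'w^*+\xi'\Delta-\Delta'Q\Delta=1-s^2-(1-a)(1-\theta a)+O_p(\delta).$$

(c) Let $\bar w$ attain $d(\lambda_0)$. We first show that $\gamma\lambda_0=O_p(\delta)$. If $\gamma>0$, then $f(w_\lambda)=\lambda\ge2\lambda_0$. The segment from $\bar w$ to $w_\lambda$ then contains a point $x\in\mathcal A$ with $f(x)=2\lambda_0$. By convexity, the penalized objective at $x$ is at most its value at $\bar w$. By (A.1),
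$$-\xi'x+2\gamma\lambda_0\le-\xi'\bar w+C\delta^2+\gamma\lambda_0,$$
and the claim follows from (a). Now apply Lemma 2 and the bound $|p'w^*|\le\gamma\lambda_0+C\delta$. □

*Proof of Proposition 2.* Let $\lambda_0$ attain the minimum in (2.4), so that $\delta=\delta_T$. If $s=1+O_p(\delta)$, each of (A.6) and (A.7) gives $(1-a)(1-\theta a)\le O_p(\delta)$. Substitute $a=1-L+O_p(\delta)$ and use (A.3). The proof applies equally to a training set. □

### B.3 Proof of Theorem 1

Write $e(\lambda)=\|w_\lambda-w^*\|_\Sigma$ on the full sample, and $e_i(\lambda)$ for the same quantity on the $i$-th training set. The next lemma passes from one to the other.

**Lemma 5.** *Let $\lambda$ and $r\ge T^{-1/2}$ be deterministic sequences. If $\liminf P(e_i(\lambda)\le r)>0$, then $e(\lambda)=O_p(r)$.*

*Proof.* The hypothesis implies $d(\lambda)\le r$. For $x\ge r$, define
$$\psi(x)=\max\{\sqrt n\,g_2'\Delta:\ f(w^*+\Delta)\le\lambda,\ \|\Delta\|_\Sigma\le x\}.$$
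The law of the process $\psi$ is the same for both samples. By (G4), $\psi(x)-\psi(r)$ has standard deviation at most $2x$.

On the training set, optimality gives $\xi'(\Delta-\Delta_\lambda)\le\Delta_\lambda'Q(\Delta-\Delta_\lambda)$ for every feasible $\Delta$. If $e_i(\lambda)\le r$, it follows that $\psi(x)-\psi(r)\le C\sqrt T\,rx$. This event has probability bounded away from zero, so Chebyshev's inequality gives
$$E\{\psi(x)-\psi(r)\}\le C\sqrt T\,rx.$$

On the full sample, suppose that $e(\lambda)\ge x$. Let $\Delta_1$ attain $\psi(r)$, and let $\Delta_2$ be a point of norm $x$ on the segment from $\Delta_1$ to $\Delta_\lambda$. By convexity, the objective (A.1) is no larger at $\Delta_2$ than at $\Delta_1$. Hence
$$\psi(x)-\psi(r)\ge c\sqrt T(x^2-Cr^2).$$
For $x=Mr$ with $M$ large, Chebyshev's inequality bounds the probability of this by $C/(Tx^2)\le C/M^2$. □

*Proof of Theorem 1.* Let $\lambda_0$ attain the minimum in (2.4). Put $r=\delta_T^{1/2}$ if $\theta<1$, and $r=\delta_T^{1/4}$ if $\theta=1$. Lemma 3, Proposition 2 and (2.1) give $e_i(\lambda(i))=O_p(r)$. Since $d$ is nonincreasing and $d\le e_i$, we have $d(\hat\lambda)=O_p(r)$.

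For $\lambda\le2\lambda_0$, compare (A.1) at $w_\lambda$ and at the point attaining $d(\lambda)$. By (A.5), $e(\lambda)^2\le Cd(\lambda)^2+O_p(\delta_T)$. This settles the case $\hat\lambda\le2\lambda_0$.

For larger levels, use the identity $\|Xw\|_2^2=b^2-2p'w^*+\Delta'Q\Delta$. The left side is monotone by Lemma 1, so (A.7) gives
$$e(\lambda_1)^2\le Ce(\lambda_2)^2+O_p(\delta_T)\qquad\text{for }2\lambda_0\le\lambda_1\le\lambda_2. \tag{A.8}$$
The same holds for each $e_i$.

Fix $\eta\in(0,1)$, and choose deterministic $\lambda_i^+$ with
$$P(\lambda(i)>\lambda_i^+)\le\eta\le P(\lambda(i)\ge\lambda_i^+).$$
If $\lambda_i^+\ge2\lambda_0$, then (A.8) for $e_i$ shows that $P(e_i(\lambda_i^+)\le Mr)\ge\eta/2$ for some $M$ and all large $T$. Lemma 5 gives $e(\lambda_i^+)=O_p(r)$, and (A.8) extends this bound to all of $[2\lambda_0,\lambda_i^+]$.

Finally, $\hat\lambda\le\max_i\lambda_i^+$ with probability at least $1-K\eta$. Since $\eta$ is arbitrary, $e(\hat\lambda)=O_p(r)$. The theorem follows from (A.3), Proposition 1(ii) and (2.1). □

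## Appendix C Proof of Theorem 2

### C.1 Proof of Part (i)

Let $J=\lceil\sqrt{\log T}\rceil$, $\eta=J^{-1/2}$ and $\Lambda=2^{J+1}=T^{o(1)}$. Take uncorrelated assets with the following volatilities $v_j$ and Sharpe ratios $S_j\ge0$:

| Assets | $v_j$ | $S_j^2$ |
|---|---|---|
| $j\le J$ | $2^{-j}$ | $(\theta-\eta)/J$ |
| $j=J+1$ | $1/T$ | $\eta$ |
| $j>J+1$ | $1$ | $0$ |

Let $\bar w$ be $w^*$ with coordinate $J+1$ set to zero. Then
$$\|\bar w\|_1\le\Lambda,\qquad \|\bar w-w^*\|_\Sigma^2=\eta/\theta,\qquad W(2\Lambda)\le T^{-1/2+o(1)}.$$
Comparing (A.1) at $w_\Lambda$ and $\bar w$, and using (A.5), shows that the level $\Lambda$ is consistent. We now locate the selected levels by examining three ranges of the path.

*1. Penalties $\gamma\le C/T$.* Restrict $Q\Delta=\xi-p$ to the coordinates $j>J+1$. On these coordinates the Euclidean norm of $\xi$ is at least $c$, and that of $p$ is at most $\gamma\sqrt N\to0$. Hence $\|\Delta\|_\Sigma\ge c$. Lemma 2 gives $a=1+o_p(1)$, so $s\ge1+c$.

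*2. Penalties $\gamma>C/T$ with $\|w\|_1>4\Lambda$.* The score of asset $J+1$ is at most its column norm times $\|y\|_2$, which is at most $C/T$. So this asset is not held.

The solution is therefore $c_T$ times a point on the path of the market without that asset, where $c_T$ is the ratio of the two reference responses. That market has squared maximum Sharpe ratio $\theta-\eta$. Since $r_c$ has a positive derivative at $\theta>1$, we have $1+c\eta\le c_T\le2$.

The optimal portfolio of the smaller market has $\ell_1$-norm at most $\Lambda$. Apply (A.7) in that market with $\lambda_0=\Lambda$, and use $s\ge a$. This gives
$$s(w)\ge c_T\{1-O_p(T^{-1/2+o(1)})\}\ge1+c\eta.$$

*3. Levels $\lambda\le4\Lambda$.* By Lemma 3 and the first two cases, every $\lambda(i)$ lies in this range, and hence so does $\hat\lambda$. By (A.5) with $\lambda_0=2\Lambda$, the sample and population objectives differ on $\mathcal A$ by a constant plus $O_p(T^{-1/2+o(1)})$. By strong convexity, $w_\lambda$ is within $o_p(\eta)$ in $\|\cdot\|_\Sigma$ of the minimizer of $E(r_c-w'R_1)^2$ at the same level.

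The optimality conditions for this population minimizer give $w_j=0$ for $j>J+1$ and, for some $\gamma\ge0$ and $j\le J+1$,
$$v_jw_j=\frac{r_cS_jq_j}{1+P},\qquad q_j=\Big(1-\frac{\gamma(1+P)}{r_cS_jv_j}\Big)_+,\qquad P=\sum_jq_jS_j^2 .$$
These equations show that $P$ is nonincreasing in $\gamma$, and so nondecreasing in $\lambda$.

Since $w_{J+1}\le4\Lambda$, we have $q_{J+1}S_{J+1}^2=o(\eta)$. Thus $\theta-P\ge\eta-o(\eta)$. Among the $j\le J$ with $q_j>0$, the numbers $1-q_j$ are below 1 and double with each step in $j$. Hence $\sum_jq_j(1-q_j)S_j^2\le2\theta/J+o(\eta)=o(\eta)$. It follows that
$$s^2=\frac{r_c^2P}{(1+P)^2}+o(\eta)=1+\frac{(\theta-P)(\theta P-1)}{\theta(1+P)^2}+o(\eta),\qquad a=\frac{(1+\theta)P}{\theta(1+P)}. \tag{A.9}$$

At each $\lambda(i)$ we have $s^2=1+o_p(\eta)$, which forces $P\xrightarrow{P}1/\theta$. By monotonicity, the same holds at $\hat\lambda$. Then (A.9) gives $s(\hat w)\xrightarrow{P}1$ and $a(\hat w)\xrightarrow{P}1/\theta$. □

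### C.2 Proof of Part (ii)

Take uncorrelated assets with $S_1^2=\theta a_0^2$, $S_2^2=\theta(1-a_0^2)$ and $S_j=0$ otherwise. Let all volatilities equal one, except for a small constant $v_2$.

Consider $w=(\lambda,0,\dots,0)'$ with $\lambda\le2$. The population score $E[R_1(r_c-w'R_1)]$ has first coordinate $(1+\theta)a_0-(1+\theta a_0^2)\lambda$. At $\lambda=1$ this equals $(1-a_0)(\theta a_0-1)>0$. The second coordinate is at most $v_2\sqrt\theta\,r_c$ in absolute value, and the others vanish.

By a union bound, the sample scores converge to these values uniformly. For small $v_2$, the optimality conditions therefore show that all $K+1$ paths equal $(\lambda,0,\dots,0)'$ on an interval $[0,1+c]$. The smallest minimizers tend to 1, and the claim follows. □

## Appendix D Proofs of Theorem 3 and Proposition 3

Under B2 and B3, the norms $\|\cdot\|_2$ and $\|\cdot\|_\Sigma$ are equivalent, and $\ell\asymp\sqrt k$. Put
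$$\omega=\ell/\sqrt T,\qquad t_0=\sqrt{2\log(1/\omega)}=\sqrt{\log(T/\ell^2)}.$$
Then $cT^{-1/2}\le\omega\le CT^{-(1-\beta)/2}$ and $t_0\asymp\sqrt{\log T}$. Proposition 1(i) gives $\delta_T=O(\omega t_0)$.

We write penalties as $\gamma=\nu t/\sqrt n$. Let $\zeta$ be an independent standard normal variable, and put $Y=\sqrt n\,g_2+\zeta m\sim N(0,\Sigma)$ and $\tilde\xi=\nu Y/\sqrt n$. Then $\|\tilde\xi-\xi\|_2=O_p(T^{-1/2})$. Let $B=B(t)$ be the soft-thresholded vector with entries $\operatorname{sign}(\tilde\xi_j)(|\tilde\xi_j|-\gamma)_+$.

### D.1 Proof of Theorem 3

**Step 1. The noise above the threshold.** For $q=1,2$, let $\Phi_q(t)=\sum_j(|Y_j|-t)_+^q$, so that $\|B\|_q^q=(\nu/\sqrt n)^q\,\Phi_q(t)$. With $\phi$ the standard normal density,
$$E\Phi_q(t)=(1+o(1))\,2\,q!\,N\phi(t)/t^{q+1}.$$
For $|t-t_0|\le2$ this is $T^{1+o(1)}\omega$. By (G4), $\operatorname{Var}\Phi_q(t)\le CN\phi(t)$, so the variance divided by the squared mean is at most $T^{-1/2+o(1)}$.

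Apply Chebyshev's inequality on a grid of mesh $t_0^{-2}$, and use monotonicity between grid points. This gives $\Phi_q\simeq E\Phi_q$ uniformly. Thus, for $|t-t_0|\le2$,
$$\|B\|_2^2\asymp\frac{\omega\,e^{-t_0(t-t_0)}}{t_0^3},\qquad \|B\|_1\simeq\frac{t_0\sqrt n}{2\nu}\|B\|_2^2. \tag{A.10}$$

**Step 2. Two bounds along the path.** Since $\|\xi-Q\Delta\|_\infty\le\gamma$, we have $|(Q\Delta)_j|\ge(|\xi_j|-\gamma)_+$. Since $p'\Delta\ge\gamma(\|w\|_1-\ell)$, we also have
$$\Delta'Q\Delta\le\xi'\Delta-\gamma\|\Delta\|_1+2\gamma\sqrt k\|\Delta\|_2.$$
Together these give
$$c\|B\|_2-O_p(T^{-1/2})\le\|\Delta\|_2\le C(\|B\|_2+\gamma\sqrt k)+O_p(T^{-1/2}), \tag{A.11}$$
and the same holds for $\Delta^0$.

Next, for $j\in\mathcal S$ we have $p_j=\gamma\operatorname{sign}(w_j^*)$ unless $|\Delta_j|\ge|w_j^*|$. Hence
$$|p'w^*-\gamma\ell|\le2\gamma\sqrt k\|\Delta\|_2\le C\gamma\ell\|\Delta\|_2. \tag{A.12}$$

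**Step 3. The loss of return.** Let $\mathcal R$ be the part of the path where $t\ge t_0-1$ and $\gamma^2k\le\omega t_0^2$. It contains the range $|t-t_0|\le1$. On $\mathcal R$, (A.10) and (A.11) give $\|\Delta\|_2^2+\|\Delta^0\|_2^2\le T^{o(1)}\omega$.

If $w_j\ne0$, then $|p_j|=\gamma$. So either $|Y_j|\ge t_0-3/2$ or $|(Q\Delta+\tilde\xi-\xi)_j|\ge\nu/(2\sqrt n)$. The number of such $j$ is at most
$$4\Phi_2(t_0-2)+CT\|\Delta\|_2^2+O_p(1).$$
The same argument applies to $w^0$. Hence, at each point of $\mathcal R$, the supports of $w$, $w^0$, $B$ and $w^*$ together have at most $k_1=T^{1+o(1)}\omega$ elements.

Now use Lemma 1, Lemma 2 with $\bar w=w^*$, and $\|g_1\|_\infty=O_p(\sqrt{\log T/T})$. Since $\gamma\ell\ge c\,\omega t_0\gg T^{-1/2}$,
$$|g_1'w|\le|g_1'w^0|+\|g_1\|_\infty\sqrt{k_1}\,\|w-w^0\|_2=o_p(\gamma\ell).$$
With (A.4) and (A.12), this gives
$$1-a\simeq\gamma\ell/(1+\theta)\qquad\text{on }\mathcal R. \tag{A.13}$$

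**Step 4. The point selected in a fold.** Consider $w_{\lambda(i)}$ on a training set. By the proof of Theorem 1, $\|\Delta\|_2^2=O_p(\omega t_0)$. The lower bound in (A.11) and (A.10) then force $t\ge t_0-1$. Also $|p'w^*|=|w^{*\prime}Q\Delta|\le C\|\Delta\|_2$, so (A.12) gives $\gamma^2k=O_p(\omega t_0)$. The point therefore lies in $\mathcal R$.

By Lemma 3, (2.1) and (A.13), $\|\Delta\|_\Sigma^2\simeq2\gamma\ell/(1+\theta)$. If $t>t_0+1$, the upper bound in (A.11) would give
$$\|\Delta\|_2^2\le o_p(\omega)+C(\gamma\ell)^2=o_p(\gamma\ell),$$
a contradiction. Hence $|t-t_0|\le1$, and
$$\|\Delta\|_\Sigma^2\simeq\frac{2\nu t_0\ell}{(1+\theta)\sqrt n}. \tag{A.14}$$

**Step 5. The error is close to the thresholded noise.** Let $D=\Delta-B$. We claim that, uniformly for $|t-t_0|\le1$,
$$\|D\|_2^2+|B'(\Sigma-I)B|\le T^{-c}\omega. \tag{A.15}$$

Fix a small $\eta>0$, and let $\mathcal J=\{j:|Y_j|>(1-\eta)t_0\}$. This set contains the support of $B$. For $j\ne l$, B2 gives $|\Sigma_{jl}|\le1-1/\kappa$. If both indices belong to $\mathcal J$, then one of $|Y_j\pm Y_l|$ exceeds $2(1-\eta)t_0$. Therefore, for small $\eta$,
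$$P(j,l\in\mathcal J)\le4\omega^{4(1-\eta)^2/(4-2/\kappa)}\le4\omega^{1+c}.$$
Let $\Pi$ be the sum of $|\Sigma_{jl}|$ over distinct $j,l\in\mathcal J$. Then $E\Pi\le4\kappa N\omega^{1+c}$. Since $\|B\|_\infty^2=O_p(\log T/T)$, we obtain $\|B\|_\infty^2\Pi\le T^{-c}\omega$. This bounds the second term in (A.15).

Put $U=(\Sigma-I)B$. Let $\tilde p$ be the point of $\gamma\,\partial\|w^*+B\|_1$ nearest to $\tilde\xi-B-U$, and let $V=\tilde\xi-B-U-\tilde p$. Monotonicity of the subdifferential gives $(p-\tilde p)'D\ge0$, that is,
$$D'QD\le V'D+(\xi-\tilde\xi)'D-D'(Q-\Sigma)B. \tag{A.16}$$
We bound $V$ on three sets of coordinates, using $\tilde\xi-B\in\gamma\,\partial\|B\|_1$.

- On $\mathcal S$, $|V_j|\le2\gamma+\kappa\|B\|_\infty$. The sum of squares is $O_p(\omega^2\log T)$.
- On $\mathcal J\setminus\mathcal S$, $|V_j|\le|U_j|$. By Cauchy–Schwarz, the sum of squares is at most $\kappa\|B\|_\infty^2\Pi$.
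- Elsewhere, $|V_j|\le(|U_j|-\tau)_+$, where $\tau=\nu(\eta t_0-1)/\sqrt n$. By Jensen's inequality with weights $|\Sigma_{jl}|/\kappa$, the sum of squares is at most
$$\sum_l(\kappa|B_l|-\tau)_+^2\le\frac CT\,\Phi_2\Big(\big(1+\tfrac{\eta}{2\kappa}\big)t_0\Big).$$
The right side has mean at most $C\omega^{1+c}$.

Thus $\|V\|_2^2\le T^{-c}\omega$. The same bound holds for $\|\xi-\tilde\xi\|_2^2$.

For the last term in (A.16), apply (G2) to $H$ over vectors with at most $k_1$ nonzero entries, polarize, and use the bound on $\|g_1\|_\infty$. This gives
$$D'(Q-\Sigma)B=\theta(m'D)(m'B)+O_p\big(\sqrt{k_1\log T/T}\big)\|D\|_2\|B\|_2 .$$
Here $|m'B|\le\|m_{\mathcal J}\|_2\|B\|_2$ and $E\|m_{\mathcal J}\|_2^2\le C\omega^{(1-\eta)^2}$. Since $\|B\|_2^2\le T^{o(1)}\omega$, the term is at most $T^{-c}\sqrt\omega\,\|D\|_2$ in absolute value. Now (A.16) and (A.2) prove (A.15).

By (A.10) and (A.15), $\|\Delta\|_\Sigma^2\simeq\|B\|_2^2$ and $\|D\|_1\le\sqrt{k_1}\|D\|_2=o_p(\ell)$. Since $w=w^*+B+D$, we conclude that for $|t-t_0|\le1$,
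$$\|w\|_1=(1+o_p(1))\,\frac{t_0\sqrt n}{2\nu}\,\|\Delta\|_\Sigma^2+O_p(\ell). \tag{A.17}$$

**Step 6. Averaging and refitting.** By (A.14) and (A.17), $\lambda(i)\simeq t_0^2\ell/(1+\theta)$ in every fold; the training size cancels. Hence $\hat\lambda\simeq t_0^2\ell/(1+\theta)$.

On the full sample, (A.10) and Step 5 show that $\|w\|_1/(t_0^2\ell)$ tends to infinity at $t=t_0-1$ and to zero at $t=t_0+1$. So the level $\hat\lambda$ corresponds to some $t$ with $|t-t_0|\le1$. At that point, (A.17) and (A.13) give
$$\tfrac12\|\Delta\|_\Sigma^2\simeq1-a\simeq\frac{\nu t_0\ell}{(1+\theta)\sqrt T}\simeq L_T .$$
By (2.1), $s=1+o_p(L_T)$, and therefore $L\simeq L_T$. Passing to $\hat w$ by (A.3) changes $a$ and $s$ by $O_p(T^{-1/2})=o_p(L_T)$. This proves (2.7).

The $\ell_1$-norm of the least squares solution is at least that at $t=t_0-1$, and it is proportional to the response. The constraint therefore also binds for the response $\hat r$, so $\|\hat w\|_1=\hat\lambda$. Finally,
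$$\sum_{j\in\mathcal S}|\hat w_j-w_j^*|\le\sqrt k\,\|\hat w-w^*\|_2=o_p(\ell).$$
This proves (2.8). □

### D.2 Proof of Proposition 3

We have $r^\circ\tilde w=w(\gamma)$ with $\gamma=3r^\circ\sqrt{\log N/T}$. Since $\nu\le r^\circ$, a union bound gives $\gamma\ge2\|\xi\|_\infty$ with probability tending to one. The inequality displayed before (A.11) then yields
$$\|\Delta\|_2^2\le Ck\log N/T,\qquad \|\Delta\|_1\le4\sqrt k\,\|\Delta\|_2.$$
The first two claims follow from A3, (2.1) and the scale invariance of $L$.

Let $\hat\Sigma$ be the sample covariance matrix. We have $w^{*\prime}(\hat\Sigma-\Sigma)w^*=O_p(T^{-1/2})$ and $\|(\hat\Sigma-\Sigma)w^*\|_\infty=O_p(\sqrt{\log N/T})$, and the operator norm of $\hat\Sigma-\Sigma$ is $O_p(1)$. Expanding $w=w^*+\Delta$ gives
$$w'(\hat\Sigma-\Sigma)w=O_p(T^{-1/2}+k\log N/T),$$
which proves the claim about $s(\check w)$. □
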